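# Recurrent Graph Neural Networks and Fixpoint Logic: A Short Proof by Counting Neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflueger, Tena Cucala, and Kostylev (2024) characterised the node classifiers that are realised both by a recurrent graph neural network and by a formula of local monadic monotone fixpoint logic. Their main theorem says that, over finite structures, such a formula is invariant under graded two-way bisimulation exactly when it has a modal equivalent. In this paper, we give a short, self-contained proof. Its central step removes one quantifier at a time by counting: a node has an unnamed neighbour with some property precisely when such neighbours outnumber the named ones. The proof uses no games, types, or locality theorems, and it treats bisimulation and its graph-size variant together. As a supplement, we show that for bisimulation the restriction to local formulas can be dropped.

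## Introduction

Logic provides a way to measure which node classifiers Graph Neural Networks (*GNNs*) can realise; Kuusisto and Lutz (2026) survey the area. For a fixed number of layers, Barceló et al. (2020) identified the first-order classifiers realised by GNNs with those of graded modal logic. Their argument uses a *van Benthem-Rosen type* theorem, that is, a syntactic description of the bisimulation-invariant part of a logic (Rosen 1997; Otto 2019).

Recurrent GNNs call for logics with recursion. Pflueger, Tena Cucala, and Kostylev (2024), henceforth *PTK*, introduced *RecGNNs* and *GSGNNs* and characterised both relative to a fixpoint logic called LocMMFP. Their main result is a van Benthem-Rosen type theorem for this logic. Ahvonen et al. (2024) and Bollen et al. (2025) studied other acceptance conditions. Colcombet, Doumane, and Kuperberg (2025) characterised bisimulation-invariant monadic second-order logic in the finite, but for bisimulation without counting or inverses.

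We know of no proof of the PTK theorem other than the original one. It translates formulas into modal ones over structures without short cycles, and then replaces each structure by a bisimilar one of this kind. The difficulty lies in the translation lemma, which the proceedings paper states without proof. Even without fixpoints, the standard route to such a translation passes through Ehrenfeucht-Fraïssé games on tree-like neighbourhoods, bisimulations with depth and counting bounds, and characteristic formulas (Otto 2004, 2019).

Our first contribution is a complete proof that needs none of these tools and cites no external result. We keep the passage to structures without short cycles, as in PTK and Otto (2004). The translation, however, becomes a single structural induction built on one counting formula, (3) below. The same five-term chain of equivalences then gives both Theorems 5 and 6 of PTK. Separating named from unnamed witnesses is a classical device, which goes back to quantifier elimination for monadic logic (Behmann 1922). A related elimination for forests of bounded depth is due to Dvořák, Král', and Thomas (2013).

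Our second contribution, which the first does not depend on, extends the bisimulation theorem to all of parameter-free MMFP. PTK left this case open.

## GNNs and Logics

This section recalls the setting of PTK and makes one syntactic observation.

**Structures and Bisimulations.** A *signature* is a finite set of unary and binary predicates. As in PTK, all structures $\mathfrak A,\mathfrak B,\dots$ have finite non-empty universes $A,B,\dots$. A *role* $r$ is a binary predicate $R$ or its inverse $\bar R$, where $\bar R(x,y)$ stands for $R(y,x)$. We call $b$ an *$r$-neighbour* of $a$ if $r(a,b)$ holds.

We view $\mathfrak A$ as an undirected multigraph with one edge for each triple $(a,R,b)$ such that $(a,b)\in R^{\mathfrak A}$. A loop is thus a cycle of length 1, and two parallel edges form a cycle of length 2. A structure is *$n$-acyclic* if it has no cycle of length at most $n$.

**Definition 1.** A relation $\rho\subseteq A\times B$ is a *bisimulation* if, for all $(a,b)\in\rho$, the elements $a$ and $b$ satisfy the same unary predicates and, for each role $r$, the relation $\rho$ contains a bijection from the $r$-neighbours of $a$ to those of $b$. It is a *gs-bisimulation* if, in addition, $|A|=|B|$ or $\rho$ is empty.

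A *classifier* selects a subset of each structure. It is *(gs-)bisimulation-invariant* if it gives the same answer on any two elements related by a (gs-)bisimulation.

**Logics.** A unary formula $\theta$ realises the classifier that selects the set $\theta(\mathfrak A)$ of elements satisfying it. We write $\theta(\mathfrak A,X)$ when an additional unary predicate $U$ is interpreted as $X$.

The logic *MMFP* adds formulas $[\mathbf{lfp}_{U,y}\,\theta](x)$ to first-order logic with equality. The *iterating* formula $\theta$ has no free variable other than $y$, although it may use the predicates of enclosing fixpoints. It must be *monotone*: the map $X\mapsto\theta(\mathfrak A,X)$ preserves inclusion for every $\mathfrak A$. The fixpoint formula holds on the eventual value of the *stages* $X_0=\emptyset$, $X_{i+1}=\theta(\mathfrak A,X_i)$.

The formulas of MMFP(GML$^-$), which we call *modal*, are the unary formulas built from unary atoms by Boolean connectives, the fixpoint constructor, and
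$$\Diamond_r^{\ge k}\beta(x)\;=\;\exists^{\ge k}y.\,(r(x,y)\wedge\beta(y)).$$
They include $\bot=[\mathbf{lfp}_{U,y}\,U(y)](x)$ and $\top=\neg\bot$.

Let $d_k(x,y)$ abbreviate the statement that a walk with $k$ edges joins $x$ to $y$. The logic *LocMMFP* consists of the unary MMFP formulas whose quantifiers all have the form $\exists y.\,(d_k(x,y)\wedge\psi)$. Here $x$ is distinct from $y$ and is the free variable of the innermost enclosing iterating formula, or of the whole formula if there is none.

It is more convenient to move along one edge at a time.

**Definition 2.** An MMFP formula is *stepwise* if its quantifiers all have the form $\exists y.\,(r(z,y)\wedge\psi)$, for a role $r$ and any variable $z$ other than $y$.

Every LocMMFP formula has a stepwise equivalent. Indeed, with fresh variables $z_i$, the formula $\exists y.\,(d_k(x,y)\wedge\psi)$ is equivalent to
$$\bigvee_{r_1,\dots,r_k}\exists z_1.\big(r_1(x,z_1)\wedge\exists z_2.\big(r_2(z_1,z_2)\wedge\cdots\exists y.\,(r_k(z_{k-1},y)\wedge\psi)\cdots\big)\big),\tag{1}$$
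and for $k=0$ we substitute $x$ for $y$. Replacing subformulas by equivalent ones preserves monotonicity.

**Graph Neural Networks.** The initial label $\lambda^0(a)\in\{0,1\}^\delta$ records the unary predicates of $a$, followed by a 1. A *layer* consists of arbitrary functions $\mathsf{Aggr}$ and $\mathsf{Comb}$ with values in $\mathbb R^\delta$, and it computes
$$\lambda^{\ell+1}(a)=\mathsf{Comb}\big(\lambda^\ell(a),\mathsf{Aggr}(\{\!\{(r,\lambda^\ell(b))\mid r\text{ a role},\ b\text{ an }r\text{-neighbour of }a\}\!\})\big).$$
Given $\mathsf{Cls}:\mathbb R^\delta\to\{0,1\}$, a *RecGNN* selects $a$ if $\mathsf{Cls}(\lambda^\ell(a))=1$ for all sufficiently large $\ell$. A *GSGNN* also has a function $\mathsf{Iter}:\mathbb N\to\mathbb N$, and selects $a$ if this equation holds for $\ell=\mathsf{Iter}(|A|)$.

## Bisimulations and Covers

In this section, we prove two standard lemmas. All our inductions on formulas range over all signatures at once, so a fixpoint predicate is an ordinary unary predicate inside its iterating formula.

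**Lemma 1.** *(a) Modal formulas are bisimulation-invariant.*

*(b) At a tuple from $A$, a stepwise formula has the same truth value in $\mathfrak A$ as in any disjoint union $\mathfrak A\uplus\mathfrak B$.*

*Proof.* Both parts are by induction on the formula, with atoms and Boolean connectives immediate.

In (a), the bijections of Definition 1 handle $\Diamond_r^{\ge k}$. Let $X_i$ and $Y_i$ be the stages of a fixpoint in $\mathfrak A$ and $\mathfrak B$. Suppose that $\rho$ is a bisimulation between $(\mathfrak A,X_i)$ and $(\mathfrak B,Y_i)$, as it is for $i=0$. The hypothesis for the iterating formula gives the same for $i+1$, and we take $i$ large.

In (b), all witnesses of a quantifier lie in $A$. For a fixpoint, induction on $i$ shows that stage $i$ in $\mathfrak A\uplus\mathfrak B$ meets $A$ in stage $i$ of $\mathfrak A$. ∎

A *cover* of $\mathfrak A$ is a structure $\mathfrak B$ with a surjection $\pi:B\to A$ whose graph is a bisimulation. It remains a cover if we expand $\mathfrak A$ by a set $X$ and $\mathfrak B$ by $\pi^{-1}(X)$.

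The next lemma uses the familiar mod-2 lifting of a graph, for which we claim no novelty. PTK base their covers on Bednarczyk et al. (2021), and Otto (2004) gives another construction.

**Lemma 2.** *For every $n$, every structure has an $n$-acyclic cover.*

*Proof.* Let $E$ be the edge set of $\mathfrak A$. Define $\mathfrak A^+$ on $A\times 2^E$ by giving $(a,S)$ the unary predicates of $a$ and adding, for all $e=(a,R,b)\in E$ and $S\subseteq E$, an $R$-edge from $(a,S)$ to $(b,S\mathbin{\triangle}\{e\})$. The projection to $A$ maps the $r$-neighbours of $(a,S)$ bijectively to those of $a$, so $\mathfrak A^+$ is a cover.

Consider a cycle of length $m$ in $\mathfrak A^+$ and its image $H$ in $\mathfrak A$. Going round the cycle restores $S$, so each edge of $H$ is used an even number of times. Hence $H$ has at most $m/2$ edges. Moreover, $H$ contains a cycle. Otherwise it would have a leaf $a$ with a single, non-loop edge $e$. Only one edge above $e$ meets any given $(a,S)$, so our cycle could not pass through an element above $a$.

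Thus, passing to $\mathfrak A^+$ at least doubles the length of a shortest cycle. Since covers compose, it suffices to iterate. ∎

## LocMMFP and Modal Logic

We now eliminate quantifiers from the inside out. The following example shows the idea.

**Example 1.** Consider $\exists y.\,(R(x,y)\wedge\exists z.\,(R(z,y)\wedge z\ne x\wedge U(z)))$. The element $y$ needs two predecessors in $U$ if $x$ is in $U$, and one otherwise. So the formula is equivalent to
$$\Diamond_R^{\ge1}\Diamond_{\bar R}^{\ge2}U(x)\;\vee\;\big(\neg U(x)\wedge\Diamond_R^{\ge1}\Diamond_{\bar R}^{\ge1}U(x)\big).$$
A negative occurrence of $U$ has appeared, so we shall have to check that translated iterating formulas are monotone.

**Definition 3.** A formula is *flat* over variables $\bar x=x_1,\dots,x_m$ if it is a Boolean combination of atoms $x_i=x_j$, atoms $r(x_i,x_j)$, and modal formulas $\beta(x_i)$. A tuple of elements, possibly with repetitions, is *connected* if its entries induce a connected substructure.

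**Lemma 3.** *Let $\phi$ be stepwise, with free variables among $\bar x=x_1,\dots,x_m$, where $m\ge1$. There are a number $n$ and a formula $\phi^*$, flat over $\bar x$, that agrees with $\phi$ at all connected tuples of all $n$-acyclic structures. If $m=1$, then $\phi^*$ can be chosen modal.*

*Proof.* The last sentence follows from the rest: take $n\ge1$, and replace $x_1=x_1$ by $\top$ and each $r(x_1,x_1)$ by $\bot$.

We argue by induction on $\phi$. Atoms are flat, and for Boolean connectives we take the largest $n$ of the arguments. Two cases remain.

*Quantifiers.* Let $\phi=\exists y.\,(r(z,y)\wedge\psi)$, where $z$ is in $\bar x$ and, after renaming, $y$ is not. Take $\psi^*(\bar x,y)$ and $n$ from the induction hypothesis, and increase $n$ to at least $m+1$. Let $\bar a$ be a connected tuple in an $n$-acyclic structure. Adding a neighbour keeps $\bar a$ connected, so we may replace $\psi$ by $\psi^*$.

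A witness among the entries of $\bar a$ exists exactly when the following flat formula holds:
$$\bigvee_{i}\big(r(z,x_i)\wedge\psi^*(\bar x,x_i)\big).\tag{2}$$

Now let $y$ denote an $r$-neighbour of $z$ outside $\bar a$. It has no loop. It also has no second edge to $\bar a$, since that edge would close a cycle of length at most $m+1$. For such $y$, we may therefore replace the equality and binary atoms of $\psi^*$ that contain $y$ as follows:

- $y=y$ by $\top$;
- $r(x_i,y)$ by $x_i=z$;
- all others by $\bot$.

After this, $y$ occurs only in modal formulas. Passing to disjunctive normal form gives $\bigvee_j(\alpha_j(\bar x)\wedge\beta_j(y))$, with each $\alpha_j$ flat and each $\beta_j$ modal.

It remains to say that $z$ has an $r$-neighbour outside $\bar x$ satisfying a modal formula $\beta$. This holds exactly when $z$ has more $r$-neighbours satisfying $\beta$ than it has among $\bar x$, which is expressed by the flat formula
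$$\mathsf{New}_\beta(\bar x)=\bigwedge_{I\subseteq\{1,\dots,m\}}\Bigg(\Big(\bigwedge_{i\in I}\big(r(z,x_i)\wedge\beta(x_i)\big)\wedge\bigwedge_{\substack{i,i'\in I\\ i<i'}}x_i\ne x_{i'}\Big)\rightarrow\Diamond_r^{\ge|I|+1}\beta(z)\Bigg).\tag{3}$$
So we let $\phi^*$ be the disjunction of (2) and $\bigvee_j(\alpha_j\wedge\mathsf{New}_{\beta_j})$.

*Fixpoints.* Let $\phi=[\mathbf{lfp}_{U,y}\,\theta](x_i)$. Single elements are connected, so the induction hypothesis gives a number $n$ and a modal $\beta$ that agrees with $\theta$ on all $n$-acyclic structures, however $U$ is interpreted.

To see that $\beta$ is monotone on an arbitrary $\mathfrak A$, take an $n$-acyclic cover $\pi:\mathfrak B\to\mathfrak A$ from Lemma 2. By Lemma 1(a), every $X\subseteq A$ satisfies
$$\pi^{-1}\big(\beta(\mathfrak A,X)\big)=\beta\big(\mathfrak B,\pi^{-1}(X)\big)=\theta\big(\mathfrak B,\pi^{-1}(X)\big).$$
The right-hand side is monotone in $X$ and $\pi$ is onto, so $\beta(\mathfrak A,X)$ is monotone in $X$. Hence $\phi^*=[\mathbf{lfp}_{U,y}\,\beta](x_i)$ is a well-formed modal formula. On $n$-acyclic structures it has the same stages as $\phi$. ∎

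The main theorem now follows. It comprises Theorems 5 and 6 of PTK.

**Theorem 1.** *Let $\phi$ be a LocMMFP formula, or any unary stepwise formula. The following are equivalent over finite structures:*

1. *$\phi$ is equivalent to an MMFP(GML$^-$) formula;*
2. *$\phi$ is bisimulation-invariant;*
3. *$\phi$ is gs-bisimulation-invariant.*

*Proof.* Lemma 1(a) gives $1\Rightarrow2$, and $2\Rightarrow3$ holds by definition.

Assume 3. By the rewriting (1), we may take $\phi$ to be stepwise. Let the modal formula $\beta$ and the number $n$ come from Lemma 3. Given $\mathfrak A$ and $a\in A$, choose an $n$-acyclic cover $\pi:\mathfrak B\to\mathfrak A$ and an element $b$ with $\pi(b)=a$. Add $|B|-|A|$ isolated elements to $\mathfrak A$ to obtain $\mathfrak A'$. The graph of $\pi$ is then a gs-bisimulation between $\mathfrak B$ and $\mathfrak A'$, and
$$\mathfrak A\models\phi(a)\iff\mathfrak A'\models\phi(a)\iff\mathfrak B\models\phi(b)\iff\mathfrak B\models\beta(b)\iff\mathfrak A\models\beta(a).$$
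The four steps use Lemma 1(b), assumption 3, Lemma 3, and Lemma 1(a), respectively. ∎

## RecGNNs & GSGNNs, and LocMMFP

To transfer Theorem 1 to GNNs, we need the following part of Theorems 3 and 4 of PTK. We include a proof, which combines their injective layer with identification by enumeration (Gold 1967).

**Lemma 4.** *RecGNN classifiers are bisimulation-invariant, and GSGNN classifiers are gs-bisimulation-invariant. Every bisimulation-invariant classifier $f$ is realised by both a RecGNN and a GSGNN.*

*Proof.* By induction on $\ell$, bisimilar elements have equal labels in every round. This gives the first sentence.

For the second, countability lets us choose a layer that, on inputs over $\mathbb N^\delta$, has $\mathsf{Aggr}$ injective into $\mathbb N^\delta$ and $\mathsf{Comb}$ injective into $\mathbb N^\delta\setminus\{0,1\}^\delta$. A label then determines its round, the element's earlier labels, and the messages it last received.

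For structures $\mathfrak A$ and $\mathfrak B$, the relations $\rho_\ell=\{(a,b)\mid\lambda^\ell(a)=\lambda^\ell(b)\}$ decrease and so become constant. Their limit is a bisimulation, because each pair in $\rho_{\ell+1}$ has the required bijections inside $\rho_\ell$. Thus non-bisimilar elements have different labels in all sufficiently late rounds.

Enumerate all pairs $(\mathfrak A,a)$ up to isomorphism. Let $\mathsf{Cls}(\mathbf v)$ be the answer of $f$ on the first pair whose distinguished element ever has label $\mathbf v$, or 0 if there is none. A given $(\mathfrak A,a)$ has finitely many predecessors. Each of them is either bisimilar to it, and so has the same answer, or eventually has different labels. Hence $\mathsf{Cls}(\lambda^\ell(a))$ is correct from some round on, which gives the RecGNN. For the GSGNN, let $\mathsf{Iter}(k)$ be the largest of these rounds over the finitely many pairs of size $k$. ∎

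Every modal formula has a LocMMFP equivalent. Indeed, a variable quantified at modal depth $k$, counted within the innermost iterating formula or else the whole formula, can be given the redundant guard $d_k$. Theorem 1 and Lemmas 1(a) and 4 therefore yield Corollaries 4 and 5 of PTK.

**Corollary 1.** *The following classes of classifiers coincide: those realised by both a RecGNN and a LocMMFP formula; those realised by both a GSGNN and a LocMMFP formula; and those realised by an MMFP(GML$^-$) formula.*

## RecGNNs and Full MMFP

The proof of the PTK characterisations is now complete. In this section, we remove the locality restriction using one external result.

Call a first-order formula $\chi(x)$ *$k$-local* if its quantifiers are relativised to the elements at distance at most $k$ from $x$. Gaifman (1982) proved that every unary first-order formula is equivalent to a Boolean combination of such formulas and of *basic sentences*. A basic sentence says, for some $s$, $k$, and $k$-local $\chi$, that there are $s$ elements satisfying $\chi$ at pairwise distance greater than $2k$.

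Like Otto (2004), we neutralise the number $s$ by taking disjoint copies. What remains of a basic sentence can be checked by a two-way fixpoint.

**Theorem 2.** *A unary MMFP formula is bisimulation-invariant if and only if it has an MMFP(GML$^-$) equivalent over finite structures.*

*Proof.* One direction is Lemma 1(a). For the other, call a structure *$m$-fold* if it is a disjoint union of at least $m\geq 1$ copies of one connected structure. Swapping two copies is an automorphism. So expanding an $m$-fold structure by a definable set, such as a fixpoint or one of its stages, leaves it $m$-fold.

We claim that every unary MMFP formula $\phi$ agrees with a stepwise formula $\phi^\circ$ on all $m$-fold structures, for some $m$. The proof is by induction on the nesting depth of fixpoints.

Consider an outermost subformula $[\mathbf{lfp}_{U,y}\,\theta](z)$, and take $\theta^\circ$ and $m$ from the induction hypothesis. By Lemma 1(b), the value of $\theta^\circ$ at $a$ in $(\mathfrak A,X)$ equals its value in $m$ copies of the component of $a$, each carrying its copy of $X$. There it agrees with $\theta$, so $\theta^\circ$ is monotone. On $m$-fold structures, $\theta$ and $\theta^\circ$ have the same stages, and hence the same fixpoint.

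Now treat the outermost fixpoints of $\phi$ as fresh unary predicates and apply Gaifman's theorem. By the rewriting (1), we may write all $k$-local formulas in stepwise form. On an $s$-fold structure, a basic sentence holds exactly when $\chi$ holds somewhere in the component of $x$, since we can choose one witness per copy. This is expressed by the stepwise formula
$$\Big[\mathbf{lfp}_{V,y}\ \chi(y)\vee\bigvee_r\exists z.\,(r(y,z)\wedge V(z))\Big](x),$$
with $V$ fresh. Substituting the fixpoints of the formulas $\theta^\circ$ for the fresh predicates, and taking the largest of the numbers $m$ and $s$ involved, proves the claim.

Finally, let $\phi$ be bisimulation-invariant. Replacing $\mathfrak A$ by $m$ copies of the component of $a$ preserves the value of $\phi$ at $a$ by invariance, and that of $\phi^\circ$ by Lemma 1(b). So $\phi$ and $\phi^\circ$ agree on all structures, and Theorem 1 applies. ∎

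With Lemma 4, this gives the following.

**Corollary 2.** *The classifiers realised by both a RecGNN and an MMFP formula are exactly those realised by an MMFP(GML$^-$) formula.*

For GSGNNs, locality cannot be dropped: the formula $\exists y.\,x\ne y$ is realised by a GSGNN that counts its iterations, but it is not bisimulation-invariant.

## Conclusion

We have proved the PTK characterisations by eliminating one quantifier at a time. In the absence of short cycles, a new neighbour is attached to the named elements by a single edge, so its existence is a matter of counting. Covers then supply both the monotonicity of the translated fixpoints and the return to arbitrary structures. Our translation introduces negations and relies on fixpoints having no parameters. It therefore does not settle the corresponding questions for positive fixpoint formulas, for fixpoints with parameters, or for monadic second-order logic.
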